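# Buying Dispersion with Leverage: The Binding Price of a Wide Gaussian Last Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

A last-layer posterior with one noise level can widen its predictive only through leverage. When leverage vanishes, heteroscedastic data therefore cost it a Jensen gap in log score, the price of the ELBO's binding. We ask how much of this price the best possible features can buy back, and answer exactly when the width is proportional to the sample size, $H/N\to\gamma$. The prior and likelihood are Gaussian, the noise level lies in a compact range, the inputs are nonatomic, the true mean is bounded, and the true variance $V$ is bounded above and away from zero. Features and hyperparameters may depend on the data law but not on the sample. The least excess log score of the posterior predictive, over all measurable feature maps, converges to an explicit function $\Delta(\gamma)$ of the law of $V$, and blocks of sign features approach it. Unless $V$ is constant, $\Delta(\gamma)$ is positive at every finite $\gamma$ and decays as $\gamma_c^2/(2\gamma)$, where $\gamma_c=1-(\operatorname{ess\,inf}V)\,\mathbb E[1/V]$. If the mean is instead held at the truth, the price vanishes exactly for $\gamma\ge\gamma_c$. The lower bound comes from a Welch-type inequality that combines in-sample and out-of-sample leverage and needs no moment or rank condition on the features.

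## 1 Introduction

Procházka (2026) calls the sum of the ELBO's per-observation Jensen gaps the *binding*. A weight belief trained with it is *bound* to the posterior, and one trained without it is *free*. At a Gaussian last layer the bound covariance ignores the residuals. In the flat-leverage limit, where the variance it adds tends uniformly to zero, the bound belief loses

$$J=\tfrac12\big(\log\mathbb EV-\mathbb E\log V\big)$$

nats to a free belief that can represent the residual variance $V(x)$.

The features, however, need not ignore $V$. A backbone trained on other data could give noisy inputs high leverage, and the exact posterior would then be wide in the right places. Leverages sum to at most the width $H$, so this takes a width of the order of the sample size $N$. How much of the price can such a representation recover, and which representation recovers the most?

The obstacle is that leverage also moves the mean. An input with high leverage shares directions with training inputs, and the noise in their labels enters its prediction. We determine the optimal balance between these two effects. The main difficulty is that the feature map is arbitrary. It may be sparse, heavy-tailed or clustered, so random matrix formulas cannot be assumed.

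The answer separates three cases. A free belief needs two features to pay nothing. A bound covariance with an oracle mean needs about $\gamma_cN$ features, with $\gamma_c<1$. The full posterior pays a positive price at every finite ratio $H/N$ whenever $V$ is not constant. For two nearby, equally likely noise levels, halving the price takes two features per observation.

**Contributions.** The binding, the value $J$, the leave-one-out identities and the Marchenko–Pastur limits are known. In the setting of Section 2.1 (conjugate Gaussian model, head fixed before the sample) we add:

**(i)** an inequality between width, leverage and the off-diagonal entries of the ridge hat matrix, for arbitrary i.i.d. features (Theorem 1);

**(ii)** the exact limiting price at every width ratio, optimised over all feature maps, for the full posterior and at fixed mean (Theorem 2);

**(iii)** its sharp behaviour at small and large width (Corollary 1), and a separation from the diagonal ELBO optimum, which can reach price zero at a finite ratio (Proposition 2).

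All proofs are in Appendix B.

## 2 Leverage at Finite Width

### 2.1 The Price at Width $H$

The $N$ training pairs and the test pair $(x,y)$ are i.i.d., and the input law $P$ is nonatomic. The mean $f(x)=\mathbb E[y\mid x]$ is bounded. The variance $V(x)=\operatorname{Var}(y\mid x)$ has essential infimum $V_->0$ and essential supremum $V_+<\infty$. The true noise need not be Gaussian. Fix a compact interval $\Xi\subset(0,\infty)$ containing $[V_-,V_+]$.

A *head* of width $H$ consists of a measurable map $\psi$ into $\mathbb R^H$, a prior $w\sim\mathcal N(0,\alpha^{-1}I)$, and a likelihood $\mathcal N(y;w^\top\psi(x),\sigma^2)$ with $\sigma^2\in\Xi$. It may depend on $N$ and on the data law, but not on the sample. Its bound belief is the posterior $\mathcal N(\mu,\Sigma)$. With $\Psi$ the training feature matrix and $\mathbf y$ the labels,

$$\Sigma=(\Psi^\top\Psi/\sigma^2+\alpha I)^{-1},\qquad \mu=\sigma^{-2}\Sigma\Psi^\top\mathbf y .$$

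**Definition 1 (Price at width $H$).** The excess risk of a head is

$$R=\mathbb E\big[-\log\mathcal N\big(y;\mu^\top\psi(x),\,\sigma^2+\psi(x)^\top\Sigma\psi(x)\big)\big]-\tfrac12\mathbb E\log(2\pi eV).$$

Its fixed-mean risk $R^{\rm fix}$ has $f(x)$ in place of $\mu^\top\psi(x)$. The prices $\Delta_{N,H}$ and $\Delta^{\rm fix}_{N,H}$ are the infima of $R$ and $R^{\rm fix}$ over heads of width $H$.

The subtracted term is the risk of the best Gaussian predictive, $\mathcal N(f,V)$. A free belief expresses it with $\psi=(f,\sqrt{V-V_-})$ and $\sigma^2=V_-$. For $H\ge2$, therefore, $\Delta_{N,H}$ is the gap between the best bound belief and the best free one. The fixed-mean version binds only the covariance, as does the binding gap of Procházka (2026).

Put $\phi=\psi/(\sigma\sqrt\alpha)$, $u=V/\sigma^2$ and $\rho(z)=z-1-\log z$. A *pool* of size $m$ is an i.i.d. sample $x_1,\dots,x_m$ from $P$. If $\Phi$ has rows $\phi(x_i)^\top$, define

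$$Q=(I+\Phi\Phi^\top)^{-1},\qquad p_i=Q_{ii},\qquad h_i=1-p_i .$$

Then $I-Q$ is the hat matrix and $h_i$ is the leverage. A subscript $i$ on a function means evaluation at $x_i$, and $\mathbf f=(f_i)_i$.

**Lemma 1 (Risk in terms of leverage).** In a pool of size $n=N+1$,

$$2R^{\rm fix}=\mathbb E\rho(u_1p_1),\qquad
2R=\mathbb E\rho(u_1p_1)+N\,\mathbb E\frac{u_2Q_{12}^2}{p_1}+\mathbb E\frac{(Q\mathbf f)_1^2}{\sigma^2p_1}.\tag{1}$$

The first term vanishes when the leverage is $1-\sigma^2/V$. The second is the training noise that enters the mean, and the third is bias.

### 2.2 The Width Inequality

To bound the second term from below, we show that leverage at limited width forces off-diagonal entries in $Q$.

**Theorem 1 (Width inequality).** Let $\phi$ be any measurable map into $\mathbb R^H$, and let $n\ge4$ and $L\ge1$. Let $a(x)\in[0,1]$ and $\omega(x,p)\in[0,L]$, $0<p\le1$, be measurable. Suppose that $\omega$ is $L$-Lipschitz in $p$ and that $p\,\omega(x,p)$ is nondecreasing in $p$. In a pool of size $n$, the weights $t_i=a(x_i)+\omega(x_i,p_i)$ satisfy

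$$\frac Hn+(n-1)\,\mathbb E\big[t_1t_2Q_{12}^2\big]\;\ge\;\mathbb E\big[2t_1p_1h_1+a_1(2-a_1)h_1^2\big]-\frac{20L^2}{\sqrt n}.\tag{2}$$

The case $\omega=0$ is a Welch bound for the hat matrix. The case $a=0$ is a Welch bound for the posterior covariance at fresh inputs. Neither is tight for the sign features below. The combination is asymptotically tight for them at $a=1$, because the in-sample and out-of-sample terms draw on the same $H$ dimensions.

## 3 The Binding Price at Proportional Width

### 3.1 Sign Heads

Call a pair $(h,g)$ *admissible* if $0<h<\min(1,g)$, or if $h=0\le g$. Here $h$ is a target leverage and $g$ is the number of features spent per observation. Set

$$\ell(u;h,g)=\rho\big(u(1-h)\big)+\frac{u(1-h)h^2}{g-h^2},\qquad \ell(u;0,g)=\rho(u).$$

**Definition 2 (Plan, sign head).** A *plan* is a finite partition of the inputs into cells $\mathcal X_j$ of positive mass, with an admissible pair $(h_j,g_j)$ on each. We regard $h$ and $g$ as functions of $x$. Given $\sigma^2$ and large $N$, its *sign head* has $\alpha=\sigma^{-2}$ and the following coordinates.

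- The first coordinate is $f$.
- Each cell with $h_j>0$ has a block of $k_j=\lfloor g_jP(\mathcal X_j)N\rfloor$ coordinates. The block is zero off $\mathcal X_j$ and equals $\sqrt{\kappa_j/k_j}\,s(x)$ on it, where
$$\kappa_j=\frac{g_jh_j}{(1-h_j)(g_j-h_j)} .$$
The vector $s(x)\in\{\pm1\}^{k_j}$ labels a partition of $\mathcal X_j$ into $2^{k_j}$ pieces of equal mass under both $P$ and $V\,dP$.

The pieces exist by Lyapunov's theorem (Appendix A). The width is at most $1+N\,\mathbb Eg$, and zero coordinates may be added.

**Proposition 1 (Risk of a sign head).** For a fixed plan and noise level, as $N\to\infty$,

$$2R\to\mathbb E\,\ell(u;h,g),\qquad 2R^{\rm fix}\to\mathbb E\rho\big(u(1-h)\big).$$

### 3.2 The Price

For $u,\lambda>0$ and $\gamma\ge0$ define

$$\Lambda(u,\lambda)=\min_{0\le h<1}\Big\{\big(\sqrt{u(1-h)}+\sqrt\lambda\,h\big)^2-1-\log\big(u(1-h)\big)\Big\},\tag{3}$$

$$\Delta(\gamma)=\frac12\inf_{\sigma^2\in\Xi}\ \sup_{\lambda>0}\Big\{\mathbb E\Lambda(V/\sigma^2,\lambda)-\lambda\gamma\Big\},\qquad \gamma_c=1-V_-\,\mathbb E[1/V].\tag{4}$$

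**Theorem 2 (The price at proportional width).** In the setting of Section 2.1, let $N\to\infty$ with $H\ge1$ and $H/N\to\gamma\in[0,\infty)$.

**(a)** *Full posterior.* $\Delta_{N,H}\to\Delta(\gamma)$. For every $\varepsilon>0$, some plan and noise level give sign heads that eventually have width at most $H$ and whose limiting risk is at most $\Delta(\gamma)+\varepsilon$.

**(b)** *Fixed mean.* $\Delta^{\rm fix}_{N,H}$ converges to

$$\Delta^{\rm fix}(\gamma)=\tfrac12\inf\big\{\mathbb E\rho\big(V(1-h)/\sigma^2\big):\ \sigma^2\in\Xi,\ 0\le h(x)<1,\ \mathbb Eh\le\gamma\big\},$$

which is zero if and only if $\gamma\ge\gamma_c$.

The multiplier $\lambda$ is the cost of a feature. Each input chooses its own leverage through (3), and inputs interact only through $\lambda$ and $\sigma^2$. In the limit nothing is gained by sharing features across noise levels, or by making them sparse or heavy-tailed.

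### 3.3 The Two Ends and an Instance

Let

$$\lambda^\star(u)=\sup\big\{[\rho(u)-\ell(u;h,g)]/g:\ (h,g)\text{ admissible},\ g>0\big\}$$

be the best gain per feature at relative variance $u$.

**Corollary 1 (Shape of the price).** Let $V$ not be almost surely constant.

**(a)** *Narrow layers.* $\Delta(0)=J$, and as $\gamma\downarrow0$,
$$\Delta(\gamma)=J-\tfrac12\lambda^\star(V_+/\mathbb EV)\,\gamma+o(\gamma).$$
For $u>1$ we have $\lambda^\star(u)\ge(u-1)^2/(4u)$, with equality if and only if $u\le1+\sqrt2$.

**(b)** *Wide layers.* $\Delta(\gamma)>0$ for every finite $\gamma$, and $\gamma\Delta(\gamma)\to\gamma_c^2/2$ as $\gamma\to\infty$.

**(c)** *Two nearby noise levels.* If $V=1\pm\varepsilon$ with equal probability and $\Xi=[\frac12,\frac32]$, then for each $\gamma>0$,
$$\Delta(\gamma)/J\to2/(2+\gamma)\qquad(\varepsilon\downarrow0).$$

By (a), the price $J$ needs no flat-leverage hypothesis: every sequence of heads with $H=o(N)$ pays at least $J-o(1)$. By (b), the width ratio at which the fixed-mean price disappears also sets the constant in the tail of the full price.

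For example, let $V$ equal $1$ or $4$ with equal probability. Then $J=\frac12\log\frac54\approx0.112$, and the fixed-mean price is zero from $H/N=3/8$ on. The full price starts as $J-9\gamma/320$ and ends as $9/(128\gamma)$.

**Does an approximate posterior pay as much?** It can pay less. The ELBO optimum among diagonal Gaussians has the exact posterior mean and variances $1/(\Sigma^{-1})_{jj}$. Its predictive variance is then no longer tied to the noise in its mean by (1).

**Proposition 2 (The diagonal bound belief).** In the setting of Section 2.1, let $H/N\to\gamma$ with $\mathbb EV/V_--1<\gamma<\infty$. There are heads whose diagonal ELBO optimum has excess risk tending to zero.

At these widths, for nonconstant $V$, the best mean-field head beats every exact-posterior head by a margin that stays positive.

**Scope.** The lower bound covers backbones trained on independent data, by conditioning on those data. It covers any centred Gaussian prior, by absorbing its covariance into $\psi$. It does not cover features or hyperparameters fitted to the same sample. Some restriction of this kind is necessary, since a feature set to zero on the training inputs keeps its prior variance and adds no noise to the mean. Sign heads are oracle constructions and are highly irregular in $x$, so a given architecture may pay more than $\Delta(\gamma)$.

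## 4 Related Work

**The binding and misspecified posteriors.** Masegosa (2020) and Morningstar et al. (2022) study the predictive suboptimality of misspecified posteriors. Procházka (2026) derives $J$ for a fixed representation under flat leverage, gives a finite-sample condition for a positive fixed-mean gap, and records the leverage budget on which Theorem 2(b) rests. Grünwald and van Ommen (2017) show that a homoscedastic Bayesian linear model can exploit heteroscedastic data to outscore every member of the model, which they call hypercompression. In our setting $J-\Delta(\gamma)$ is the largest limiting gain of this kind over the best homoscedastic Gaussian predictor. Wang and Neal (2012) produce heteroscedastic residuals by giving a Gaussian process a random latent covariate. Sign features play a similar role at finite rank.

**Bounds for arbitrary features.** The closest results in method concern unregularised least squares. Mourtada (2022) proves the lower bound $\sigma^2H/(N-H+1)$ for nondegenerate designs by treating the test input as one of $N+1$ exchangeable points, a device we also use. Holzmüller (2021) extends it to the interpolating regime under moment and full-rank conditions. Both bounds are asymptotically sharp. Here the regularisation and the leverage profile are themselves optimised, and the loss weights each error by a random predictive precision. Theorem 1 handles these weights. It starts from the trace argument of Welch (1974). The new step is to place sampled and fresh inputs in one test matrix and control their interaction by monotonicity.

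**Particular designs and mean-field beliefs.** The limits in Lemma 2 are standard consequences of Marchenko and Pastur (1967); see Dobriban and Wager (2018) for ridge regression. Baek et al. (2023) compare posterior predictive variance with risk in a specified random features model. Odgers et al. (2026) show that mean-field inference inflates predictive variance on low-rank inputs. Proposition 2 tunes their mechanism to match $V$.

## 5 Conclusion

At a conjugate Gaussian last layer whose head is fixed before the sample, a better representation reduces the binding price by an exactly computable amount. Sublinear width recovers nothing in the limit. Linear width can repair the covariance completely, but the same leverage passes training noise into the mean, and on heteroscedastic data the best balance leaves a price of order $N/H$ at large width ratios. We have not treated count likelihoods, non-Gaussian priors over functions, or heads learned from the sample they condition on.

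## Appendix A. Background

**Pool identities.** Let $S=(I+\Phi^\top\Phi)^{-1}$. The following facts come from block inversion and the Sherman–Morrison formula.

**(P1)** $0\prec Q\preceq I$ and $I-Q=\Phi S\Phi^\top$. Hence $\sum_jQ_{ij}^2\le p_i\le1$ and $\sum_ih_i=H-\operatorname{tr}S\le H$.

**(P2)** Append an input with feature $\phi'$. In the enlarged $Q$, its diagonal entry is $p'=(1+\phi'^\top S\phi')^{-1}$, and its entry with input $i$ is $-p'\phi_i^\top S\phi'$.

**(P3)** Append two inputs. Let $p',p''$ be given by (P2) for each alone, and put $k=\phi'^\top S\phi''$. Their block of the enlarged $Q$ is the inverse of $\begin{pmatrix}1/p'&k\\k&1/p''\end{pmatrix}$.

**(P4)** Deleting input $m+1$ changes the remaining entries to $\tilde Q_{ij}=Q_{ij}-z_iz_j$, where $z_i=Q_{i,m+1}/\sqrt{p_{m+1}}$. By (P1), $\|z\|\le1$.

**(P5)** If $f$ is a coordinate of $\phi$, then $Q\preceq(I+\mathbf f\mathbf f^\top)^{-1}$. Hence $\|Q\mathbf f\|^2\le\mathbf f^\top Q\mathbf f\le1$.

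**Lyapunov's theorem (1940).** Given finitely many finite nonatomic measures, a measurable set $A$ and $\theta\in[0,1]$, some measurable subset of $A$ carries the fraction $\theta$ of the mass of $A$ under each measure.

**Lemma 2 (One block of signs).** Let $\Phi=\sqrt{\kappa/k}\,Z$, where $Z$ is an $m\times k$ matrix of independent uniform signs, $\kappa>0$, and $k/m\to g\in(0,\infty)$ as $m\to\infty$. Let $h\in(0,\min(1,g))$ be the unique solution of $\kappa=gh/((1-h)(g-h))$. Then $h_1\to h$ in probability, and

$$\mathbb E(Q^2)_{11}\to\frac{(1-h)^2g}{g-h^2}.$$

*Proof.* Let $S_{-i}$ omit row $i$. By (P2), $h_i=v_i/(1+v_i)$ with $v_i=\phi_i^\top S_{-i}\phi_i$. Given the other rows, $v_i$ has mean $\kappa\operatorname{tr}S_{-i}/k$ and variance at most $2\kappa^2/k$. Also $|\operatorname{tr}S_{-i}-\operatorname{tr}S|\le1$. So $\mathbb E|v_i-\bar v|\to0$ for $\bar v=\kappa\operatorname{tr}S/k$, and (P1) gives

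$$\frac{\bar v}{1+\bar v}-g\Big(1-\frac{\bar v}{\kappa}\Big)\to0\quad\text{in probability}.$$

The left side is strictly increasing in $\bar v$, with root $h/(1-h)$. This proves the first claim.

By the spectral decomposition of $ZZ^\top$, the function $\kappa\mapsto\mathbb Eh_1=m^{-1}\mathbb E\operatorname{tr}(I-Q)$ is concave, and $\kappa\,\partial_\kappa\mathbb Eh_1=\mathbb E(Q-Q^2)_{11}$. When concave functions converge pointwise to a differentiable limit, their derivatives converge. Thus

$$\mathbb E(Q-Q^2)_{11}\to\kappa\frac{dh}{d\kappa}=\frac{h(1-h)(g-h)}{g-h^2}.$$

Subtracting this from $1-h$ gives the second claim. ∎

## Appendix B. Proofs

### B.1 Leverage at Finite Width (Section 2)

**Proof of Lemma 1 (Risk in terms of leverage).** Give the test point index $1$. Under the model, the $n$ labels have precision matrix $Q/\sigma^2$. The predictive for $y_1$ given the others therefore has variance $\sigma^2/p_1$ and residual $\sum_jQ_{1j}y_j/p_1$ (Sundararajan and Keerthi, 2001). Under the true law, given the inputs, this residual has second moment

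$$V_1+\frac{\sum_{j\ne1}V_jQ_{1j}^2+(Q\mathbf f)_1^2}{p_1^2}.\tag{5}$$

Substitute into Definition 1 and use exchangeability. At fixed mean the second moment is $V_1$. ∎

**Proof of Theorem 1 (Width inequality).** Write $\mathbb E_m$ for expectation in a pool of size $m$, and $\omega_i=\omega(x_i,p_i)$. For $b,b'\in\{a,\omega\}$ put

$$T_m(b,b')=\mathbb E_m[b_1b'_2Q_{12}^2],\qquad A_m=\mathbb E_m[\omega_1p_1h_1].$$

*Step 1, changing the pool size.* Delete the last input from a pool of size $m+1$, and mark the resulting quantities by tildes. By (P4), (P1) and Cauchy–Schwarz, with sums over $i\ne j$ in $\{1,\dots,m\}$,

$$\begin{aligned}\sum\big|b_ib'_jQ_{ij}^2-\tilde b_i\tilde b'_j\tilde Q_{ij}^2\big|
&\le L^2\sum(z_i^2+z_j^2)Q_{ij}^2+L^2\sum|z_iz_j|\big(|Q_{ij}|+|\tilde Q_{ij}|\big)\\
&\le2L^2(1+\sqrt m).\end{aligned}$$

Similarly, $\omega(x,p)\,p(1-p)$ is $2L$-Lipschitz in $p$, and $\sum_i|p_i-\tilde p_i|\le1$. Taking expectations gives, for $m\ge4$,

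$$|T_{m+1}-T_m|\le\frac{4L^2}{m^{3/2}},\qquad|A_{m+1}-A_m|\le\frac{2L}m,\qquad0\le T_m\le\frac{L^2}{m-1},\tag{6}$$

where the last bound follows from (P1).

*Step 2, the test matrix.* Take a pool of size $n$ with its matrix $S$. Put $\zeta(x)=S^{1/2}\phi(x)$ and $p(x)=(1+\|\zeta(x)\|^2)^{-1}$. Define the $H\times H$ matrices

$$X=\sum_{i=1}^na_i\,\zeta_i\zeta_i^\top,\qquad Y=n\int p(x)^2\,\omega\big(x,p(x)\big)\,\zeta(x)\zeta(x)^\top\,dP(x).$$

The integrand is positive semidefinite with trace $\omega\,p(1-p)\le L$, so $Y$ exists without any moment condition. From $\|I-X-Y\|_F^2\ge0$,

$$H\ge2\operatorname{tr}X+2\operatorname{tr}Y-\operatorname{tr}X^2-2\operatorname{tr}XY-\operatorname{tr}Y^2.\tag{7}$$

By (P1), $\zeta_i^\top\zeta_j=(I-Q)_{ij}$, so

$$\mathbb E\operatorname{tr}X=n\,\mathbb E_n[a_1h_1],\qquad\mathbb E\operatorname{tr}X^2=n\,\mathbb E_n[a_1^2h_1^2]+n(n-1)T_n(a,a).$$

Now treat the integration variable in $Y$ as an appended input. By (P2), its diagonal entry is $p(x)$ and its entry with input $i$ is $-p(x)\zeta_i^\top\zeta(x)$. Since $a$ depends only on the input,

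$$\mathbb E\operatorname{tr}Y=nA_{n+1},\qquad\mathbb E\operatorname{tr}XY=n^2T_{n+1}(a,\omega).$$

*Step 3, two fresh inputs.* In the notation of (P3), let $r^2=p'p''k^2<1$. Then

$$\operatorname{tr}Y^2=n^2\iint r^2\,\big[p'\omega(x',p')\big]\big[p''\omega(x'',p'')\big]\,dP(x')\,dP(x'').$$

When both inputs are appended, their diagonal entries are $\hat p'=p'/(1-r^2)\ge p'$ and $\hat p''=p''/(1-r^2)\ge p''$. Their squared off-diagonal entry is $r^2\hat p'\hat p''$. Because $p\,\omega(x,p)$ is nonnegative and nondecreasing, the integrand is at most $r^2\hat p'\hat p''\,\omega(x',\hat p')\,\omega(x'',\hat p'')$. Hence

$$\mathbb E\operatorname{tr}Y^2\le n^2T_{n+2}(\omega,\omega).$$

*Step 4, collecting terms.* Take expectations in (7) and divide by $n$:

$$\frac Hn\ge\mathbb E_n[2a_1h_1-a_1^2h_1^2]+2A_{n+1}-(n-1)T_n(a,a)-2nT_{n+1}(a,\omega)-nT_{n+2}(\omega,\omega).$$

Use (6) to move every term to pool size $n$, and to replace the factor $n$ by $n-1$ in the last two terms. The error is at most

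$$\frac{4L}n+\frac{16L^2}{\sqrt n}+\frac{3L^2}{n-1}\le\frac{20L^2}{\sqrt n}.$$

The three $T_n$ terms sum to $(n-1)\mathbb E_n[t_1t_2Q_{12}^2]$. Finally, $2ah-a^2h^2+2\omega ph=2tph+a(2-a)h^2$ because $p+h=1$. ∎

### B.2 The Binding Price at Proportional Width (Section 3)

Throughout, $p=1-h$ and $n=N+1$.

**Proof of Proposition 1 (Risk of a sign head).** Here $\phi=\psi$, and $\|\phi\|$ is bounded uniformly in $N$. By (P2), the $p_i$ are bounded away from zero. By (P5) and exchangeability, the bias term in (1) is $O(1/n)$. Thus

$$2R=\mathbb EF(Q)-1-\mathbb E\log u+O(1/n),\qquad F(Q)=\frac1n\sum_i\Big(-\log Q_{ii}+\sum_{j=1}^n\frac{u_jQ_{ij}^2}{Q_{ii}}\Big).$$

Let $Q^0$ be computed without the coordinate $f$. Then $Q^0-Q=zz^\top$ for some $z$ with $\|z\|\le1$. The estimate in Step 1 above gives $F(Q)-F(Q^0)=O(n^{-1/2})$.

The matrix $Q^0$ is block diagonal over the cells, and depends on the inputs only through the pieces they fall in. Given the pieces, each $u_i$ has mean $\bar u$, the average of $u$ over its cell. Given only the cells, the signs are independent and uniform. Cell frequencies converge to cell masses.

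Lemma 2 and bounded convergence now show that a cell with pair $(h,g)$, $h>0$, contributes to $\lim\mathbb EF(Q^0)$ its mass times

$$-\log p+\frac{\bar u\,p\,g}{g-h^2}.$$

A cell with $h=0$ contributes its mass times $\bar u$. Summing over cells gives the limit $\mathbb E\ell$ for $2R$. For $R^{\rm fix}$, keep only $j=i$ in the inner sum of $F$. ∎

**Lemma 3 (The cost of one input).** For $u,\lambda>0$,

$$\Lambda(u,\lambda)=\min_{(h,g)\text{ admissible}}\{\ell(u;h,g)+\lambda g\}.\tag{8}$$

The function $\Lambda$ is continuous in $u$, nondecreasing in $\lambda$, and lies in $[0,\rho(u)]$. It equals $\rho(u)$ when $\lambda\ge u$.

*Proof.* The objective in (3) equals

$$\rho(up)+2h\sqrt{\lambda up}+\lambda h^2.\tag{9}$$

It diverges as $h\uparrow1$, so the minimum is attained. For $h>0$,

$$\ell+\lambda g=\rho(up)+\lambda h^2+\frac{uph^2}{g-h^2}+\lambda(g-h^2).$$

By the AM–GM inequality this is at least (9), with equality at $g=h^2+h\sqrt{up/\lambda}$.

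It remains to check that this $g$ is admissible when a minimiser $h$ of (3) is positive. Comparison with $h=0$ gives $(\sqrt{up}+\sqrt\lambda h)^2\le u+\log p<u$, that is, $1+\sqrt p<\sqrt{u/\lambda}$. Hence $\lambda<u$ and $g>h^2+hp=h$. This proves (8) and the last claim.

The bounds and the monotonicity follow from (9). Finally, $\Lambda(u,\lambda)+\log u$ is a finite minimum of concave functions of $u\in(0,\infty)$, so it is concave and continuous. ∎

**Proof of Theorem 2(a) (Full posterior).**

*Step 1, the weights.* Fix $\lambda,\varepsilon>0$ and any head. Put

$$c=\sqrt{u/\lambda},\qquad a=\min(1,c),\qquad d=\min\{c\sqrt p-ap,\ c-a\},\qquad\omega=(d-\varepsilon)_+/p .$$

The function $s\mapsto cs-as^2$ is concave and nonnegative on $[0,1]$, so $d$ is its minimum over $[\sqrt p,1]$. Therefore $d$ is nonnegative and nondecreasing in $p$, and so is $p\,\omega$.

We have $c\le\bar c:=\sqrt{V_+/(\lambda\min\Xi)}$, and $\omega=0$ for $p\le(\varepsilon/\bar c)^2$. So $\omega$ is bounded and Lipschitz, and Theorem 1 applies with an $L$ that depends only on $\varepsilon$ and $\bar c$.

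Since $ap+d\le c\sqrt p$, we have $0\le t_i\le c_i/\sqrt{p_i}$. Hence

$$\lambda t_1t_2\le\sqrt{\frac{u_1u_2}{p_1p_2}}\le\frac12\Big(\frac{u_2}{p_1}+\frac{u_1}{p_2}\Big).$$

By exchangeability, the middle term of (1) is at least $\lambda(n-1)\mathbb E[t_1t_2Q_{12}^2]$. Drop the bias term, apply (2), and use $tp\ge ap+d-\varepsilon$. With everything evaluated at input $1$,

$$2R\ge\mathbb E\big[\rho(up)+\lambda hG\big]-\lambda\Big(\frac Hn+2\varepsilon+\frac{20L^2}{\sqrt n}\Big),\qquad G:=2(ap+d)+a(2-a)h.\tag{10}$$

*Step 2, a pointwise bound.* We claim that $\rho(up)+\lambda hG\ge\Lambda(u,\lambda)$ for all $p\in(0,1]$. There are three cases.

- If $c>1$ and $d=c\sqrt p-p$, then $G=2c\sqrt p+h$. The left side equals (9), and the claim holds.
- If $c>1$ and $d=c-1<c\sqrt p-p$, then $(1-\sqrt p)(1+\sqrt p-c)>0$, so $\sqrt p>c-1$. Thus $G=p+2c-1\ge c^2$.
- If $c\le1$, then $a=c$ and $d=0$. Thus $G=2cp+c(2-c)h\ge c^2$.

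In the last two cases the left side is at least $\rho(up)+uh=\rho(u)-\log p\ge\Lambda(u,\lambda)$.

*Step 3, the lower bound.* Take heads whose risks tend to $\liminf\Delta_{N,H}$ along a subsequence. By compactness we may assume that their noise levels converge to some $\sigma^2\in\Xi$. Apply (10) and Step 2, use the continuity of $\Lambda$, and let $N\to\infty$ and then $\varepsilon\downarrow0$. This gives

$$2\liminf\Delta_{N,H}\ge\mathbb E\Lambda(V/\sigma^2,\lambda)-\lambda\gamma .$$

The subsequence does not depend on $\lambda$. Taking the supremum over $\lambda$ gives $\liminf\Delta_{N,H}\ge\Delta(\gamma)$.

*Step 4, the upper bound.* Fix $\sigma^2$, and let $W(\gamma)$ be the infimum of $\mathbb E\ell$ over plans with $\mathbb Eg\le\gamma$.

If $\gamma=0$, the plan $h=g=0$ has width one and value $\mathbb E\rho(u)$. By Lemma 3 this equals $\sup_\lambda\mathbb E\Lambda(u,\lambda)$, as required.

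Let $\gamma>0$. The function $W$ is finite and nonincreasing. It is also convex. Indeed, given two plans, Lyapunov's theorem provides a set carrying the fraction $\theta$ of the measures $\ell\,dP$ and $g\,dP$ of both. Use the first plan on that set and the second off it.

So $W$ is continuous at $\gamma$, and plans with $\mathbb Eg<\gamma$ approach $W(\gamma)$. Their sign heads eventually have width at most $H$. Proposition 1 gives $2\limsup\Delta_{N,H}\le W(\gamma)$.

Let $-\lambda_0\le0$ be the slope of a supporting line of $W$ at $\gamma$. For every plan and every $\lambda>\lambda_0$,

$$W(\gamma)\le\mathbb E\ell+\lambda_0(\mathbb Eg-\gamma)\le\mathbb E[\ell+\lambda g]-\lambda_0\gamma .$$

Choose a simple function $\tilde u$ with $u\le\tilde u\le(1+\delta)u$, and take the plan that minimises (8) at $\tilde u$. Since $\ell+\log u$ increases with $u$, this plan has $\mathbb E[\ell+\lambda g]\le\mathbb E\Lambda(\tilde u,\lambda)+\delta$. Letting $\delta\downarrow0$ and then $\lambda\downarrow\lambda_0$ gives

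$$W(\gamma)\le\sup_{\lambda>0}\{\mathbb E\Lambda(u,\lambda)-\lambda\gamma\}.$$

Taking the infimum over $\sigma^2$ completes the proof. ∎

**Proof of Theorem 2(b) (Fixed mean).**

*Lower bound.* For any head, $h(x)=\mathbb E[h_1\mid x_1=x]$ satisfies $\mathbb Eh\le H/n$ by (P1). Convexity of $\rho$ and (1) give $R^{\rm fix}\ge\Delta^{\rm fix}(H/n)$.

If $\mathbb Eh\le\gamma+\delta$, multiplying $h$ by $\gamma/(\gamma+\delta)$ makes it feasible at $\gamma$. This raises $\mathbb E\rho(u(1-h))$ by at most $\delta V_+/\min\Xi$. Hence $\liminf\Delta^{\rm fix}_{N,H}\ge\Delta^{\rm fix}(\gamma)$.

*Upper bound.* For $\gamma=0$ use the plan $h=g=0$. For $\gamma>0$, take a feasible $(\sigma^2,h)$ of finite value, and put

$$h^{(k)}=(1-1/k)\lfloor kh\rfloor/k,\qquad g^{(k)}=(1+1/k)h^{(k)}.$$

These are plans with $\mathbb Eg^{(k)}<\gamma$. Apply Proposition 1 and let $k\to\infty$. Dominated convergence applies because $h^{(k)}\le h$ and $\log(1-h)$ is integrable.

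*Threshold.* If $\gamma\ge\gamma_c$, take $\sigma^2=V_-$ and $h=1-V_-/V$. Conversely, suppose feasible pairs have values tending to zero. Along a subsequence $\sigma^2\to\sigma_0^2$, and then $h\to1-\sigma_0^2/V$ in probability. Since $h\ge0$, we get $\sigma_0^2\le V_-$. Bounded convergence gives $\gamma\ge1-\sigma_0^2\,\mathbb E[1/V]\ge\gamma_c$. ∎

**Proof of Corollary 1 (Shape of the price).**

*(a) The slope.* By (8), $\Lambda(u,\lambda)=\rho(u)$ if and only if $\lambda\ge\lambda^\star(u)$. In particular $0\le\lambda^\star(u)\le u$. For $h>0$,

$$\rho(u)-\ell(u;h,g)=\frac{uh(g-h)}{g-h^2}+\log(1-h)$$

is affine and increasing in $u$. So $\lambda^\star$ is convex, continuous and nondecreasing.

Letting $\lambda\downarrow\lambda^\star(V_+/\sigma^2)$ in (4) gives

$$2\Delta(\gamma)\ge\min_{\sigma^2\in\Xi}\big\{\mathbb E\rho(V/\sigma^2)-\gamma\lambda^\star(V_+/\sigma^2)\big\},$$

with equality at $\gamma=0$. The first term has its unique minimum $2J$ at $\sigma^2=\mathbb EV$. So $\Delta(0)=J$, and the minimisers tend to $\mathbb EV$ as $\gamma\downarrow0$. This gives the lower estimate.

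For the upper estimate, take $\sigma^2=\mathbb EV$ and $0<\lambda'<\lambda^\star(V_+/\mathbb EV)$. This range is nonempty by the next paragraph. Then $\mathbb E\Lambda(u,\lambda')<2J$. Splitting the supremum in (4) at $\lambda'$ gives

$$2\Delta(\gamma)\le\max\{\mathbb E\Lambda(u,\lambda'),\,2J-\lambda'\gamma\},$$

which equals $2J-\lambda'\gamma$ for small $\gamma$.

*(a) The closed form.* Let $u>1$ and $\lambda_1=(u-1)^2/(4u)$. The derivative of (9) at $h=0$ is $1-u+2\sqrt{u\lambda}$, which is negative for $\lambda<\lambda_1$. Hence $\lambda^\star\ge\lambda_1$.

At $\lambda=\lambda_1$, put $\tau=1-\sqrt p$ and $\beta=(u-1)/(2u)$. Then (9) minus $\rho(u)$ equals

$$(2-u+1/u)\,\tau^2+2\beta\tau^3+u\beta^2\tau^4+\big[-2\log(1-\tau)-2\tau-\tau^2\big].$$

All terms after the first are nonnegative, and are $O(\tau^3)$ as $\tau\downarrow0$. So the expression is nonnegative on $[0,1)$ if and only if $2-u+1/u\ge0$, that is, $u\le1+\sqrt2$.

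*(b) Upper estimate.* Take $\sigma^2=V_-$ and $h=1-1/u$ in (9). Then $\mathbb E\Lambda\le2\sqrt\lambda\,\gamma_c+\lambda$, so $2\Delta(\gamma)\le\gamma_c^2/(\gamma-1)$ for $\gamma>1$.

*(b) Lower estimate.* Fix $\delta\in(0,1)$. Let $\rho_\delta=\min\{\rho(1-\delta),\rho(1+\delta)\}$ and $C_\delta=(1+\delta)^2/(1-\delta)$.

If $\sigma^2>V_-(1+\delta)/(1-\delta)$, then $u<1-\delta$ on $\{V\le(1+\delta)V_-\}$. Hence $\mathbb E\Lambda\ge\rho_\delta\,P(V\le(1+\delta)V_-)>0$.

Otherwise, consider any input and any $h$. Either $|up-1|>\delta$, and (9) is at least $\rho_\delta$. Or $up\ge1-\delta$ and $h\ge1-C_\delta V_-/V$.

It follows that for all sufficiently small $\lambda$, uniformly in $\sigma^2\in\Xi$,

$$\mathbb E\Lambda\ge2\sqrt{\lambda(1-\delta)}\,\big(1-C_\delta V_-\mathbb E[1/V]\big).$$

Take $\lambda=(\gamma_c/\gamma)^2$, let $\gamma\to\infty$, and then let $\delta\downarrow0$. This gives $\liminf2\gamma\Delta(\gamma)\ge\gamma_c^2$. Since $\gamma_c>0$ and $\Delta$ is nonincreasing, $\Delta$ is positive everywhere.

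*(c)* Here $2J=\varepsilon^2/2+O(\varepsilon^4)$. Put $\nu=1/(2+\gamma)$. We show that $2\Delta(\gamma)=\nu\varepsilon^2+O(\varepsilon^3)$.

For the upper estimate, take $\sigma^2=1-\gamma\nu\varepsilon$. Use $(h,g)=(2\gamma\nu\varepsilon,2\gamma)$ on the noisier half and $(0,0)$ on the other. Then $\mathbb Eg=\gamma$ and $up=1\pm2\nu\varepsilon+O(\varepsilon^2)$. By (8),

$$2\Delta(\gamma)\le\mathbb E\ell=(2\nu^2+\gamma\nu^2)\varepsilon^2+O(\varepsilon^3)=\nu\varepsilon^2+O(\varepsilon^3).$$

For the lower estimate, take $\lambda=\nu^2\varepsilon^2$. Let $\sigma^2$ minimise $\mathbb E\Lambda$, with minimising leverages $h_\pm$ on the two halves, and put $z_\pm=u_\pm(1-h_\pm)$. The minimum is at most $2J$, so (9) forces $z_\pm=1+O(\varepsilon)$ and $h_\pm=O(\varepsilon)$.

With $b=(h_+-h_-)/(2\varepsilon)$ we have $\log(z_+/z_-)=2\varepsilon(1-b)+O(\varepsilon^2)$ and $h_++h_-\ge2\varepsilon b$. Expanding (9) gives

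$$\mathbb E\Lambda\ge\big[\tfrac12(1-b)^2+2\nu b\big]\varepsilon^2-O(\varepsilon^3)\ge(2\nu-2\nu^2)\varepsilon^2-O(\varepsilon^3).$$

Subtracting $\lambda\gamma$ leaves $\nu\varepsilon^2-O(\varepsilon^3)$. ∎

**Proof of Proposition 2 (The diagonal bound belief).** Take $\sigma^2=1/\alpha=V_-$. Put

$$v=V/V_--1,\qquad\theta=(1-\mathbb Ev/\gamma)^{-1},\qquad k=H-1.$$

Let $\psi$ consist of $f$ and $k$ copies of $\sqrt{\theta v/k}$. The diagonal belief has predictive variance

$$V_-\Big(1+\frac{f(x)^2}{1+\sum_if_i^2}+\frac{\theta v(x)}{1+\theta\sum_iv_i/k}\Big),$$

with sums over the training inputs. This is bounded above and away from zero. It tends to $V(x)$ in probability, by the law of large numbers and the identity $1+\theta\,\mathbb Ev/\gamma=\theta$.

The mean is the exact posterior mean, whose conditional mean squared distance from $f$ is the fraction in (5). Here $I-Q$ has rank at most two, so $\sum_{i\ne j}Q_{ij}^2\le2$. Also $\|Q\mathbf f\|\le1$ by (P5), and the $p_i$ are bounded away from zero because $\|\phi\|$ is bounded. By exchangeability the expected squared distance is $O(1/N)$. The excess risk therefore tends to zero. ∎
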